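# Estimation of the characteristics of a Lévy process observed in arbitrary order

Claude

*Autonomous unpublished manuscript*

**Abstract**

The path of a Lévy process on $[0,T]$ is read at $n$ points, which may be chosen from the data and in any order. Under a known bound on moments of order $4+\gamma$, we determine the minimax risk for the canonical measure, up to constants, for all $n$, all $T$ and all Fourier supremum losses with a monotone weight. In particular, one reading per unit of time gives the parametric rate in every loss $\ell_s$, $s>0$, of Kappus and Reiß, where equidistant readings give only a logarithmic rate. For a Hölder-smooth Lévy density, with $L^1$-loss on an interval away from zero, the rate of a continuous record is attained if and only if $n\gtrsim T\log T$.

## 1 Introduction

In an increment of a Lévy process, each jump is blurred by the Brownian part and by the other jumps. Estimating the jump measure from discrete data is therefore an inverse problem, and its difficulty depends on how the data are collected.

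For a continuous record the problem is of classical nonparametric type [4]. For a fixed observation distance it resembles deconvolution [10]. Kappus and Reiß [9] connect the two cases. If the characteristic function at distance $\Delta$ may decay like $e^{-\Delta c|u|^\alpha}$, their rate for test functions of smoothness $s$ is
$$T^{-1/2}\vee(\Delta/\log T)^{s/\alpha},$$
and they state a matching lower bound. For processes of finite variation, Kappus [8] treats irregular deterministic distances $\Delta_j$, and the risk is then governed by $\sum_j\Delta_j|\varphi_{\Delta_j}(u)|^2$. The $\sqrt T$-limit theorems of [11] allow a Brownian part, but use polynomially more than $T$ observations. In all these works the observation times are fixed in advance.

We ask how far the rates of [9] can be improved with the same number of observations and the same horizon. The path is thought of as stored, or as indexed by position along a specimen, so that readings are costly but can be taken in any order. We show that the ill-posedness then disappears for every $s>0$. What remains is a search cost: resolving a jump at frequency $u$ takes of order $\log u$ readings. A lower bound over all schemes shows that this cost cannot be avoided, and it leads to the exact minimax rate. For $s<1$, no scheme that only moves forward in time attains the parametric rate.

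Several ingredients are borrowed. The minimum distance fit of a characteristic function and two derivatives is from [10, 9]. Adaptive location of isolated singularities is known in numerical analysis [12] and in regression [5]. Treating each size class on a subsample in which its members stand out is the level-set idea of [7], and inverse probability weights go back to [6]. The lower bounds use standard testing reductions [13]; for their use with adaptive measurements see [2]. To our knowledge, the rates below, the sampler of Proposition 2.1 and the argument based on Lemmas 4.1–4.3 are new.

Section 2 describes the model, the sampler and the estimator. Section 3 states and discusses the risk bounds. Section 4 contains the proofs.

## 2 Statistical model and sampling strategy

Let $X$ be a Lévy process with finite variance, volatility $\sigma$ and jump measure $\nu$. With $b=\mathbb E X_1$ and the canonical measure $\nu_\sigma=\sigma^2\delta_0+x^2\nu$, the law $P_t$ of $X_t$ has characteristic function
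$$\varphi_t(u)=\exp\Big(t\Big(iub+\int\frac{e^{iux}-1-iux}{x^2}\,\nu_\sigma(dx)\Big)\Big).$$
Writing $\mathcal F\mu(u)=\int e^{iux}\mu(dx)$, we have for every $\Delta>0$
$$\mathcal F\nu_\sigma=\frac1\Delta\Big(\frac{(\varphi_\Delta')^2}{\varphi_\Delta^2}-\frac{\varphi_\Delta''}{\varphi_\Delta}\Big).\tag{2.1}$$
Fix known constants $M>0$ and $\gamma\in(0,1]$, and put
$$\Theta=\Big\{\theta=(b,\nu_\sigma):\ |b|\le M,\ \int(1+|x|^{2+\gamma})\,\nu_\sigma(dx)\le M\Big\}.$$
A Brownian part and any jump activity are allowed. For $\theta\in\Theta$ and $t\le1$,
$$\mathbb E X_t^2\le(M+M^2)t,\qquad \mathbb E|X_t|^{4+\gamma}\le C(M,\gamma)\,t.\tag{2.2}$$
The second bound follows from Kunita's inequality [1, Thm. 4.4.23], which gives $\mathbb E|X_t-bt|^p\le C_p\big((t\nu_\sigma(\mathbb R))^{p/2}+t\int|x|^pd\nu\big)$ for $p\ge2$.

An *$(n,T)$-scheme* consists of a randomization $V$, independent of $X$ and with known law, and of measurable rules
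$$t_j=t_j(V,X_{t_1},\dots,X_{t_{j-1}})\in[0,T],\qquad j=1,\dots,n.$$
Points may be repeated, so a scheme may in effect stop early. Estimators are functions of the record $\mathcal R=(V,X_{t_1},\dots,X_{t_n})$. A scheme is *forward* if $t_1\le\dots\le t_n$. After sorting, every design chosen independently of $X$ is forward.

To use (2.1) at frequency $u$, we want $\Delta$ of order $u^{-2}$. A plain sample from $P_\Delta$ is wasteful, because only a fraction of order $\Delta$ of the increments contains a large jump. We replace it by a weighted sample.

**The probe.** Fix a depth $K\ge1$. Put $\Delta=2^{-K}$ and $\tau_j=(M+\sqrt{2M})\,2^{-j/2}$, and partition the real line into
$$S_0=\{|x|>4\tau_0\},\qquad S_j=\{4\tau_j<|x|\le4\tau_{j-1}\}\ \ (0<j<K),\qquad S_K=\{|x|\le4\tau_{K-1}\}.$$
Write $X(I)$ for the increment over an interval $I$, and let $J_j=(2^{-j},2^{1-j}]$ for $0\le j\le K$. The probe takes the following readings.

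1. Read $X$ at $\Delta,2\Delta,4\Delta,\dots,2$.
2. For each $j<K$ start with $I=J_j$. As long as $|I|>\Delta$ and $|X(I)|>3\tau_j$, read the midpoint of $I$ and replace $I$ by the half with the larger absolute increment (the left half in a tie).

A *cell* is a dyadic interval of length $\Delta$. Let $I=I_0\subset I_1\subset\dots\subset I_{K-j}=J_j$ be a cell and its dyadic ancestors. Call $I$ *isolated* if
$$X(I)\in S_j\qquad\text{and}\qquad|X(I_l)-X(I)|\le\tau_j\quad(1\le l\le K-j).\tag{2.3}$$
Define
$$\xi_j=2^{j-K}\sum_{I\subset J_j\text{ isolated}}\delta_{X(I)},\qquad Q_j=\big\{|X_{2^l\Delta}-X_\Delta|\le\tau_j\text{ for }1\le l\le K-j\big\},$$
and put $q_j=\mathbb P(Q_j)$ and $\xi=\sum_{j=0}^K\xi_j/q_j$.

**2.1 Proposition.** *Let $\theta\in\Theta$ and $K\ge1$.*

*a) Each $J_j$ contains at most one isolated cell. The readings of the probe determine all $\xi_j$ and $1_{Q_j}$.*

*b) We have $q_j\ge1/2$ and $\mathbb E\xi_j=q_jP_\Delta|_{S_j}$. Hence $\mathbb E\xi=P_\Delta$.*

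*c) The number of readings has mean at most $4K$ and variance at most $K^2$.*

*d) With $\eta=\gamma/6$ and $p=2+\gamma/4$, the variable $Z=\int(1+x^2/\Delta)(1+|x|)^\eta\,\xi(dx)$ satisfies $\mathbb EZ^p\le C(M,\gamma)$.*

Part d) is the gain over plain sampling, where $X_\Delta^2/\Delta$ can have variance of order $1/\Delta$. The price is of order $\log(1/\Delta)$ readings.

Now run $N$ probes of depth $K$, shifted to the blocks $(2i-2,2i]$, $i\le N$. Let $\hat q_j$ be the larger of $1/2$ and the relative frequency of $Q_j$, and set
$$\hat P=\frac1N\sum_{i=1}^N\sum_{j=0}^K\frac{\xi_j^{(i)}}{\hat q_j}.\tag{2.4}$$
We do this at levels $m=0,\dots,\bar m$, with $N_m$ probes of depth $K_m=4\cdot2^m$. All levels start with the first block, so they share the path. Let $\Delta_m=2^{-K_m}$, and let $\hat\varphi_m$ be the Fourier transform of (2.4) at level $m$. Define
$$\|f\|_\Delta=\max_{l=0,1,2}\Delta^{-l/2}\sup_{|u|\le\Delta^{-1/2}}|f^{(l)}(u)|,\qquad d(\theta)=\max_{m\le\bar m}\Big(\frac{N_m}{2^m}\Big)^{1/2}\|\hat\varphi_m-\varphi_{\Delta_m}(\cdot\,;\theta)\|_{\Delta_m}.$$
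The estimator $\hat\theta=(\hat b,\hat\nu_\sigma)\in\Theta$ is chosen such that
$$d(\hat\theta)\le\inf_\Theta d+1.\tag{2.5}$$
By separability it can be selected measurably from a fixed countable subset of $\Theta$. If the probes ask for more than $n$ readings, we stop and return the zero measure.

## 3 Rate optimality of the sampling procedure

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on the parameters of the classes under consideration.

### 3.1 Convergence of the weighted empirical characteristic function

The first result plays the role of [9, Thm. 3.1]. There the error in the second derivative is normalized by $\Delta^{1/2}$. Here it is normalized by $\Delta$.

**3.1 Theorem.** *If $N_m\ge2^m$ for all $m\le\bar m$ and all probes are run to completion, then*
$$\sup_{\theta\in\Theta}\mathbb E_\theta\,d(\theta)\le C(M,\gamma).$$

### 3.2 Risk bounds

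A *weight* is a nondecreasing function $W:[0,\infty)\to[1,\infty)$ with $W(0)=1$. It defines the loss
$$\ell_W(\mu,\mu')=\sup_{u\in\mathbb R}\frac{|\mathcal F\mu(u)-\mathcal F\mu'(u)|}{W(|u|)}.$$
For $W(u)=(1+u)^s$ this is the loss $\ell_s$ of [10, 9], up to a factor $2\pi$. With $W_k=W(2^{k-1}-1)$ for integers $k\ge1$, put
$$\rho_W(n,T)^2=\frac1n\sum_{1\le k\le\sqrt n}\frac{k}{W_k^2}+\frac1T\max_{1\le k\le T}\frac{k}{W_k^2}.$$

For density estimation, fix $r>0$, a nondegenerate compact interval $D$, and a bounded open interval $D'\supset D$ whose closure does not contain zero. Let $\Theta^r$ consist of those $\theta\in\Theta$ for which $\nu$ has a density $g$ on $D'$ with Hölder norm $\|g\|_{C^r(D')}\le M$.

**3.2 Theorem.** *Let $n\ge3$ and $T\ge1$.*

*a) For every weight $W$ there is an $(n,T)$-scheme for which the estimator (2.5) satisfies*
$$\sup_{\Theta}\mathbb E\,\ell_W(\hat\nu_\sigma,\nu_\sigma)\le C(M,\gamma)\,\rho_W(n,T).$$

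*b) There are an $(n,T)$-scheme and an estimator $\hat g$ with*
$$\sup_{\Theta^r}\mathbb E\|\hat g-g\|_{L^1(D)}\lesssim\Big(T\wedge\frac n{\log n}\Big)^{-r/(2r+1)}.$$

These bounds cannot be improved, even within the exponential decay classes of [9]. For $\alpha\in(0,2]$ and $c>0$ let
$$\Theta_{\alpha,c}=\{\theta\in\Theta:\ |\varphi_t(u)|\ge e^{-tc|u|^\alpha}\text{ for all }t>0,\ u\in\mathbb R\}.$$

**3.3 Theorem** (Minimax lower bounds). *Let $n\ge3$ and $T\ge1$. The following holds for every $(n,T)$-scheme and all estimators $\bar\nu_\sigma$ and $\bar g$.*

*a) There is $c_0=c_0(M,\gamma,\alpha,c)>0$ such that for every weight $W$*
$$\sup_{\Theta_{\alpha,c}}\mathbb P\big(\ell_W(\bar\nu_\sigma,\nu_\sigma)\ge c_0\,\rho_W(n,T)\big)\ge\frac14 .$$

*b) We have*
$$\sup_{\Theta^r\cap\Theta_{\alpha,c}}\mathbb E\|\bar g-g\|_{L^1(D)}\gtrsim\Big(T\wedge\frac n{\log n}\Big)^{-r/(2r+1)}.$$

The same construction shows that returning to earlier times is essential.

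**3.4 Proposition.** *For forward schemes, whatever $T$ is, Theorem 3.3 also holds with $\rho_W(n,T)$ replaced by $1/W(3(2n)^{1/\alpha})$ in a), and with the rate $n^{-r/(2r+1+\alpha)}$ in b).*

### 3.3 Discussion

Take $n=T\to\infty$, which is the budget of low-frequency sampling. By Theorems 3.2 and 3.3, the minimax risk over $\Theta$ is $O(T^{-1/2})$ if and only if $\sum_kk/W_k^2<\infty$. By monotonicity this is the condition
$$\int_2^\infty\frac{\log u}{u\,W(u)^2}\,du<\infty.$$
Some examples over $\Theta$ are given below, with constants depending on $s$ or $a$.

| Weight $W(u)$ | Lower bound for forward schemes | Minimax rate over all schemes |
|---|---|---|
| $(1+u)^s$, $s>0$ | $T^{-(s\wedge1)/2}$ | $T^{-1/2}$ |
| $\log^a(e+u)$, $a>1$ | $(\log T)^{-a}$ | $T^{-1/2}$ |
| $\log(e+u)$ | $(\log T)^{-1}$ | $(\log T/T)^{1/2}$ |
| $\log^a(e+u)$, $0<a<1$ | $(\log T)^{-a}$ | $T^{-a/2}$ |

In the first row, equidistant readings give $(\log T)^{-s/2}$ by [10, 9]. The loss with $a=2$ dominates every $\ell_s$ up to a constant. Thus a single scheme and a single estimator attain $T^{-1/2}$ for all $s>0$, with no knowledge of the decay of $\varphi_t$. The drift needs one more reading, since $X_T/T$ has error $O(T^{-1/2})$.

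In [9, Section 3.3], a condition $\Delta=O(1/\log T)$ appears as sufficient for the high-frequency density rate, up to logarithms, under polynomial decay of $\varphi_t$ and pointwise loss. Parts b) give the same threshold for the *mean* distance. In $L^1(D)$, the rate $T^{-r/(2r+1)}$ is attainable if and only if $T/n=O(1/\log T)$. No decay assumption is needed here, and no logarithm is lost.

Unlike the estimator of [9], the procedure uses the bound $M$. It also relies on readings without measurement error. The lower bounds cover every $\alpha>0$, but we make no claim of optimality within the smaller classes of polynomial decay.

## 4 Proofs

### 4.1 Proof of Proposition 2.1

a) For $j=K$ the only cell is $J_K$, whose increment is read in step 1. Let $j<K$ and let $I\subset J_j$ be isolated. By (2.3), $|X(I_l)|>3\tau_j$ for all $l\ge0$, while $|X(I_l\setminus I_{l-1})|\le2\tau_j$ for $l\ge1$. The search in $J_j$ therefore ends in $I$, which proves uniqueness. Whenever a search reaches a cell, the increments of all its ancestors have been read, so (2.3) can be checked. The events $Q_j$ only involve step 1.

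b) For a fixed cell, the intervals $I_l\setminus I_{l-1}$ have lengths $\Delta,2\Delta,4\Delta,\dots$. They are disjoint from each other and from $I$. So $(X(I_l)-X(I))_l$ is independent of $X(I)$ and has the law of $(X_{2^l\Delta}-X_\Delta)_l$. Summing over the $2^{K-j}$ cells gives the formula for $\mathbb E\xi_j$.

The event $Q_j$ concerns a time span of at most $2^{-j}$, over which the drift contributes at most $M2^{-j/2}$. By Kolmogorov's maximal inequality, the centred part exceeds $\sqrt{2M}\,2^{-j/2}$ in modulus with probability at most $1/2$. Hence $q_j\ge1/2$.

c) Let $C_j\le K$ be the number of midpoints read in $J_j$. The $C_j$ are independent. A dyadic subinterval of $J_j$ is bisected only if its increment exceeds $3\tau_j$ in modulus. Therefore
$$\mathbb E\sum_jC_j\le\sum_{l=0}^{K-1}2^l\,\mathbb E\sum_{j\le l}2^{-j}\,1\Big\{2^{-j}<\frac{X_{2^{-l}}^2}{9\tau_0^2}\Big\}\le\sum_{l=0}^{K-1}2^l\,\frac{2\,\mathbb EX_{2^{-l}}^2}{9\tau_0^2}\le K,$$
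by (2.2) and $\tau_0^2\ge M+M^2$. Step 1 takes $K+2\le3K$ readings. The variance of the total is at most $\sum_j\mathbb EC_j^2\le K^2$.

d) Let $Z_j$ be the contribution of $\xi_j/q_j$ to $Z$. The $Z_j$ are independent. If $J_j$ has an isolated cell with increment $Y$, then
$$Z_j\le2(1+2^jY^2)(1+|Y|)^\eta,$$
and otherwise $Z_j=0$.

For $j\ge1$ we have $2^jY^2\le32\tau_0^2$, so these $Z_j$ are uniformly bounded. By b) and (2.2), $\sum_{j\ge1}\mathbb EZ_j\lesssim1$. Since $\mathbb Ee^{Z_j}\le1+C\,\mathbb EZ_j$, the sum $\sum_{j\ge1}Z_j$ has a bounded exponential moment.

For $j=0$ we have $|Y|>4\tau_0$. As $p(2+\eta)\le4+\gamma$, part b) and (2.2) give $\mathbb EZ_0^p\lesssim\Delta^{-1}\mathbb E|X_\Delta|^{4+\gamma}\lesssim1$. $\square$

### 4.2 Proof of Theorem 3.1

Let $\xi_{m,i}$ and $Z_{m,i}$ be the versions of $\xi$ and $Z$ at level $m$ in block $i$. Different blocks are independent, while different levels need not be. Put
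$$Z_*^2=\max_m\frac1{N_m}\sum_{i\le N_m}Z_{m,i}^2.$$
The von Bahr–Esseen inequality [3] states that $\mathbb E|\sum Y_i|^t\le2\sum\mathbb E|Y_i|^t$ for independent centred $Y_i$ and $1\le t\le2$. With $t=p/2$ and Proposition 2.1 d), it yields
$$\mathbb EZ_*^2\lesssim1+\sum_mN_m^{-(1-2/p)}\lesssim1.\tag{4.1}$$

*The estimated weights.* Let $\tilde\varphi_m=N_m^{-1}\sum_i\mathcal F\xi_{m,i}$, which uses the true $q_j$. Since $\Delta^{-l/2}|x|^l\le1+x^2/\Delta$ for $l\le2$, and $\hat q_j\ge1/2$,
$$\|\hat\varphi_m-\tilde\varphi_m\|_{\Delta_m}\le2Z_*\max_j|\hat q_{m,j}-q_{m,j}|.$$
Truncation at $1/2$ does not increase the error of $\hat q_{m,j}$. Hoeffding's inequality therefore gives
$$\mathbb P\Big(\max_{m,j}(N_m/2^m)^{1/2}|\hat q_{m,j}-q_{m,j}|>t\Big)\le\sum_m2K_me^{-2^{m+1}t^2}.$$
This maximum thus has a bounded second moment. By (4.1) and the Cauchy–Schwarz inequality, we may replace $\hat\varphi_m$ by $\tilde\varphi_m$.

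*The main term.* By Proposition 2.1 b), $\tilde\varphi_m$ and its first two derivatives are unbiased. We symmetrize with one Rademacher sign $\epsilon_i$ per block. It then suffices to bound the expectation of $\max_{m,l}2^{-m/2}\sup_{|u|\le U_m}|G_{m,l}(u)|$, where
$$G_{m,l}(u)=N_m^{-1/2}\sum_{i\le N_m}\epsilon_i\,\Delta_m^{-l/2}(\mathcal F\xi_{m,i})^{(l)}(u),\qquad U_m=\Delta_m^{-1/2}=2^{2^{m+1}}.$$
Given $X$, the real and imaginary parts of $G_{m,l}(u)$ are sub-Gaussian with variance proxy $Z_*^2$. Those of $G_{m,l}(u)-G_{m,l}(v)$ have proxy $4Z_*^2|u-v|^{2\eta}$, because $|e^{iux}-e^{ivx}|\le2|u-v|^\eta|x|^\eta$.

With $\pi_hu=2^{-h}\lfloor2^hu\rfloor$, write
$$G_{m,l}(u)=G_{m,l}(\pi_0u)+\sum_{h\ge1}\big(G_{m,l}(\pi_hu)-G_{m,l}(\pi_{h-1}u)\big).$$
At stage $h\ge0$ at most $3\cdot2^hU_m$ different terms occur. Divide the modulus of each by $Z_*2^{-h\eta}(2^m+h)^{1/2}$, and let $\Gamma$ be the supremum of these ratios over all terms and all $m,l,h$. A union bound gives
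$$\mathbb P(\Gamma>t\mid X)\lesssim\sum_{m,h\ge0}2^{h+2^{m+1}}e^{-t^2(2^m+h)/16},$$
so $\mathbb E[\Gamma\mid X]\lesssim1$. Summing over $h$ yields $\sup_{|u|\le U_m}|G_{m,l}(u)|\lesssim\Gamma Z_*2^{m/2}$, and (4.1) finishes the proof. $\square$

### 4.3 Proof of Theorem 3.2

a) Put $w_m=W_{2^m}$ and
$$R_1=\sum_{4^m\le n}\frac{4^m}{w_m^2},\qquad R_2=\max_{2^m\le T}\frac{2^m}{w_m^2},\qquad\bar\rho^2=\frac{R_1}n+\frac{R_2}T.\tag{4.2}$$
Grouping the indices $k$ dyadically shows that $\rho_W/2\le\bar\rho\le2\rho_W$. Also $\bar\rho\ge n^{-1/2}$, since $w_0=1$. Let $m^*$ be the largest $m$ with both $4^m\le n$ and $2^m\le T$. Then $4^{m^*}>n/4$ or $2^{m^*}>T/2$, whence $\bar\rho\,w_{m^*}\ge1/2$.

Set $\varepsilon=16\bar\rho$. If $\varepsilon\ge1$, any estimator with values in $\Theta$ will do. Otherwise let $\bar m<m^*$ be the largest $m$ with $\varepsilon w_m<1$, and choose
$$N_m=\big\lceil2^m(\varepsilon w_m)^{-2}\big\rceil,\qquad m\le\bar m.$$
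Then $2^m\le N_m\le2^{m+1}(\varepsilon w_m)^{-2}$. The probes stay within $[0,T]$, because $2N_m\le4R_2/\varepsilon^2\le T$.

By Proposition 2.1 c), the number of readings requested has mean at most
$$16\sum_m2^mN_m\le32R_1/\varepsilon^2\le n/8.$$
By Minkowski's inequality its standard deviation is at most
$$\sum_mK_mN_m^{1/2}\le4\sqrt n\sum_{m\le\bar m}2^{m/2}\lesssim n^{3/4}.$$
So the budget is exceeded with probability $O(n^{-1/2})$. On that event the loss is at most $M$, which contributes $O(\bar\rho)$ to the risk. It remains to treat the estimator based on completed probes.

For $|u|\le\Delta^{-1/2}$ put $z_l=\Delta^{-l/2}\varphi_\Delta^{(l)}(u)$. Formula (2.1) reads $\mathcal F\nu_\sigma(u)=z_1^2/z_0^2-z_2/z_0$. Throughout $\Theta$ we have $e^{-M/2}\le|z_0|\le1$, and $|z_1|^2$ and $|z_2|$ are at most $M+M^2$. On this set the right-hand side is Lipschitz in $(z_0,z_1,z_2)$. By (2.5) and the triangle inequality,
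$$\sup_{|u|\le U_m}|\mathcal F\hat\nu_\sigma(u)-\mathcal F\nu_\sigma(u)|\lesssim(1+d(\theta))\,(2^m/N_m)^{1/2}\le(1+d(\theta))\,\varepsilon w_m\qquad(m\le\bar m).$$
Given $u$, choose $m\ge0$ with $2^{2^m-1}-1\le|u|<2^{2^{m+1}-1}-1$. Then $|u|\le U_m$ and $W(|u|)\ge w_m$. If $m\le\bar m$, the last display applies. If $m>\bar m$, the weighted error is at most $2M/w_m\le2M\varepsilon$. Hence $\ell_W(\hat\nu_\sigma,\nu_\sigma)\lesssim(1+d(\theta))\,\varepsilon$, and Theorem 3.1 gives the claim.

b) Let $N=T\wedge(n/\log n)$. We may assume that $N$ is large, since otherwise $\hat g=0$ suffices. Put $h=N^{-1/(2r+1)}$ and $K=\lceil(5+r)\log_2(1/h)\rceil$. Then $\Delta\le h^{5+r}$ and $K\lesssim\log n$.

Run $N'\asymp N$ probes of depth $K$, where $2N'\le T$ and $4KN'\le n/2$. By Chebyshev's inequality the budget is exceeded with probability $O(K/n)=O(1/N)$, and we then return zero.

Let $\chi$ be a smooth kernel of order at least $r$ supported in $[-1,1]$. For $x\in D$ the function $f=h^{-1}\chi((\cdot-x)/h)$ is supported in $D'$. Define
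$$\hat g(x)=\Delta^{-1}\int f\,d\hat P,$$
and let $\tilde g(x)$ be the same expression with the true $q_j$.

The generator $\mathcal G$ of $X$ commutes with differentiation and satisfies $\|\mathcal GF\|_\infty\le M(\|F'\|_\infty+\|F''\|_\infty)$. For smooth $F$ with support in $D'$ we have $F(0)=0$ and $\mathcal GF(0)=\int Fg$. Applying Dynkin's formula twice gives
$$\Big|\Delta^{-1}\mathbb EF(X_\Delta)-\int Fg\Big|\lesssim\Delta\|F\|_{C^4}.$$
With $F=f$ this yields $|\mathbb E\tilde g(x)-g(x)|\lesssim h^r$. With $F=f^2$ it yields $\Delta^{-1}\mathbb Ef(X_\Delta)^2\lesssim1/h$.

Only sets $S_j$ with $j\le j_0$ meet $D'$, where $j_0$ is a constant. By independence of the $\xi_j$ and Proposition 2.1 a), b),
$$\operatorname{Var}\Big(\Delta^{-1}\int f\,d\xi\Big)\le\sum_{j\le j_0}\frac{2^j}{q_j\Delta}\int_{S_j}f^2\,dP_\Delta\lesssim\frac1h.$$
The same bound holds with $|f|$ in place of $f$. Moreover $(\Delta^{-1}\mathbb E|f(X_\Delta)|)^2\lesssim1/h$, by the Cauchy–Schwarz inequality and $P_\Delta(D')\lesssim\Delta$. Since
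$$|\hat g(x)-\tilde g(x)|\le2\max_{j\le j_0}|\hat q_j-q_j|\cdot\frac1{N'\Delta}\sum_i\int|f|\,d\xi^{(i)},$$
another use of Cauchy–Schwarz gives $\mathbb E|\hat g(x)-\tilde g(x)|\lesssim(Nh)^{-1/2}$. Altogether $\mathbb E|\hat g(x)-g(x)|\lesssim h^r+(Nh)^{-1/2}$ uniformly on $D$. $\square$

### 4.4 Proof of Theorem 3.3

The hypotheses will differ in a way that is erased exactly by adding a single small jump. A scheme can then learn only from those large jumps that it has separated from the small ones, and we bound their number.

Fix an even, strictly positive Schwartz probability density $\kappa$ with $\mathcal F\kappa$ supported in $[-1,1]$. For example, square the inverse Fourier transform of a smooth even bump on $[-1/2,1/2]$, normalize, and convolve the result with itself. Put $\mu_2=\int x^2\kappa(x)\,dx$.

We consider sums of independent compound Poisson processes of two kinds:

- one *signal*, with rate $\lambda$, jump density $q\kappa$ and jump sizes $Y_1,Y_2,\dots$;
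- finitely many *layers* $(\Lambda,B)$, each with rate $\lambda\Lambda$ and jump density $B\kappa(Bx)$, where $B\ge1$ and $\sum\Lambda B^{-\alpha}\le1$.

From now on $q$ denotes a function, and $\mathbb P_q$ is the corresponding law. Thus $\mathbb P_1$ belongs to $q\equiv1$.

If $0\le q\le2$, then $1\wedge u^2\le|u|^\alpha$ gives $-\log|\varphi_1(u)|\lesssim\lambda|u|^\alpha$. The drift and the integral defining $\Theta$ are $O(\lambda)$, because $\sum\Lambda B^{-2}\le1$. For a sufficiently small constant $\lambda\le1$, all these processes therefore lie in $\Theta_{\alpha,c}$.

Call a bounded function $q\ge0$ *$B$-admissible* if $\mathcal F[(q-1)\kappa]=0$ on $[-B,B]$. Then $q\kappa$ is a probability density. A nonnegative trigonometric polynomial is $B$-admissible if its constant term is $1$ and all its other frequencies have modulus at least $3B$.

The reading times cut $(0,\max_jt_j]$ into left-open intervals, which we call *gaps*. A signal jump is *exposed* with respect to a layer if it lies in a gap containing no jump of that layer. Further readings can only enlarge the set of exposed jumps. Let $\mathcal T$ denote all jump times in $[0,T]$, labelled by their component.

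**4.1 Lemma.** *Fix a layer $(\Lambda,B)$ and let $\mathcal E$ be the set of signal jumps exposed with respect to it. For a $B$-admissible $q$ put $L_q=\prod_{i\in\mathcal E}q(Y_i)$. Then*
$$\mathbb E_qH=\mathbb E_1[HL_q]$$
*for every function $H\ge0$ of $(\mathcal T,\mathcal R)$. In particular $\mathbb E_1L_q=1$. This remains true if the scheme is allowed to use $\mathcal T$.*

*Proof.* We have $\mathbb E_qH=\mathbb E_1[H\prod_iq(Y_i)]$, with the product over all signal jumps in $[0,T]$. Condition on $\mathcal T$ and $V$, and list all jumps in time order. Their sizes are independent, and each reading returns one of their finitely many partial sums. Let $\mathcal A$ be the set of indices of the partial sums that are read.

For a fixed set $A$, the variable $H1\{\mathcal A=A\}$ is a function of the partial sums with index in $A$. Indeed, one can run the scheme on these values and abort if it asks for any other index. So it is a function of the sums over the groups of jumps delimited by $A\cup\{0\}$. On $\{\mathcal A=A\}$ these groups are the contents of the nonempty gaps.

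Consider a group with $i$ signal jumps and at least one jump of the layer. The law of its sum does not depend on $q$, because
$$\mathcal F[q\kappa](u)^i\,\mathcal F\kappa(u/B)=\mathcal F\kappa(u)^i\,\mathcal F\kappa(u/B)\qquad\text{for all }u.$$
By independence of the groups, its factors can be deleted from the product without changing the expectation. The factors of jumps after the last reading integrate to one. Only $L_q$ remains, and summing over $A$ proves the lemma. $\square$

The next two lemmas concern ordinary schemes, which do not know $\mathcal T$. For $i\ge0$ and $x>0$ put
$$\Phi(i,x)=i\log(i/x)-i+x=\sup_{t\in\mathbb R}\{it-x(e^t-1)\}\ge0.$$

**4.2 Lemma.** *Consider one component, signal or layer, with rate $\mu$. Let $n_I$ be its number of jumps in the gap $I$. For every $(n,T)$-scheme and every $q$,*
$$\mathbb E_q\sum_I\Phi(n_I,\mu|I|)\le n.$$

*Proof.* Condition on $V$ and on the sequence of jump sizes of every component. The counting processes remain independent Poisson processes, and $X_t$ is a function of their values at $t$. Hence $t_{j+1}$ is determined by the counts at $t_1,\dots,t_j$. Each possible history of these counts is an event prescribing the counts at deterministic times, so the usual conditional laws apply.

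We show that each reading increases the sum by at most $1$ in conditional mean. A reading at zero or at an old point changes nothing.

A reading beyond all earlier ones creates a gap whose count $P$ is Poisson with mean $x=\mu|I|$. From $\log y\le y-1$ we get $\Phi(P,x)\le(P-x)^2/x$, which has mean $1$.

Any other reading splits a gap with count $i$ in proportions $\beta$ and $1-\beta$. If $i=0$, the sum is unchanged. Otherwise the left count $i_1$ is binomial with parameters $(i,\beta)$, and the sum increases by
$$i_1\log\frac{i_1}{i\beta}+(i-i_1)\log\frac{i-i_1}{i(1-\beta)}\le\frac{(i_1-i\beta)^2}{i\beta(1-\beta)}.$$
The right-hand side again has mean $1$. $\square$

Let $\mathcal K$ be a finite subset of $\{1,2,4,\dots\}$. We use the layers
$$\Lambda_k=4^k,\qquad B_k=8^{k/\alpha},\qquad k\in\mathcal K,\tag{4.3}$$
for which $\sum\Lambda_kB_k^{-\alpha}=\sum2^{-k}\le1$. Let $\mathcal E_k$ be the set of signal jumps exposed with respect to layer $k$.

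**4.3 Lemma.** *For the layers (4.3), every $(n,T)$-scheme and every $q$,*
$$\sum_{k\in\mathcal K}k\,\mathbb E_q|\mathcal E_k|\le6n,\qquad\max_{k\in\mathcal K}\mathbb E_q|\mathcal E_k|\le T.$$

*Proof.* The second bound holds because the signal has rate $\lambda\le1$.

Since $\Phi(0,x)=x$, Lemma 4.2 shows that the gaps free of layer $k$ have expected total length at most $n/(\lambda4^k)$. Let $n_I$ count the signal jumps in $I$. Let $k(I)$ be the largest index of a layer absent from $I$, or $0$ if there is none. The choice $t=k(I)\log2$ in the definition of $\Phi$ gives
$$n_I\,k(I)\log2\le\Phi(n_I,\lambda|I|)+\lambda|I|\,(2^{k(I)}-1).$$
Summed over all gaps, the right-hand side has mean at most $n+\sum_k2^kn/4^k\le2n$. As the indices are distinct powers of two, $\sum_kk|\mathcal E_k|\le2\sum_In_Ik(I)$. Finally $4/\log2<6$. $\square$

Fix an integer $m_0$ with $2^{m_0}\ge6+3/\alpha$, and recall that $w_m=W_{2^m}$.

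**4.4 Lemma.** *Let $k=2^{m-m_0}\in\mathcal K$ and $a\in(0,1]$. Suppose that the scheme satisfies $\mathbb E_1|\mathcal E_k|\le k/(4a^2)$. Then for every estimator*
$$\sup_{\Theta_{\alpha,c}}\mathbb P\big(\ell_W(\bar\nu_\sigma,\nu_\sigma)\ge\zeta\big)\ge\frac14,\qquad\text{where }\zeta=\frac{\lambda\mu_2a}{4w_m}.$$

*Proof.* For $l=1,\dots,2^{k+2}$ put $u_l=3lB_k$ and $q_l(x)=1+a\cos(u_lx)$. Let $\nu_\sigma^l$ be the corresponding canonical measure, and let $\nu_\sigma^0$ belong to $q\equiv1$. The choice of $m_0$ gives $u_l\le2^{2^m-1}-1$, so $W(u_l)\le w_m$. Since $\mathcal F[x^2\kappa](2u_l)=0$, we have $\mathcal F(\nu_\sigma^l-\nu_\sigma^0)(u_l)=\lambda\mu_2a/2$. Thus $\ell_W(\nu_\sigma^l,\nu_\sigma^0)\ge2\zeta$.

Stop the scheme just before the first reading that would make $|\mathcal E_k|$ exceed $k/a^2$. This can be decided from $\mathcal T$ and the past readings, so Lemma 4.1 applies to the stopped scheme. Let $L_l=L_{q_l}$ refer to that scheme.

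The functions $q_l$, $q_lq_{l'}$ for $l\ne l'$, and $q_l^2/(1+a^2/2)$ are all $B_k$-admissible. Hence
$$\mathbb E_1L_l=1,\qquad\mathbb E_1[L_lL_{l'}]=1\quad(l\ne l'),\qquad\mathbb E_1L_l^2\le(1+a^2/2)^{k/a^2}\le2^k.$$
The average $\bar L$ of the $L_l$ has mean $1$ and variance at most $1/4$. It follows that $\mathbb E_1(1-\bar L)_+=\frac12\mathbb E_1|\bar L-1|\le1/4$.

Let $F$ be the event that the scheme is not stopped and $\ell_W(\bar\nu_\sigma,\nu_\sigma^0)<\zeta$. It is determined by $\mathcal T$ and the stopped record. Let $\pi$ be the supremum in the lemma. Markov's inequality gives $\mathbb P_1(F)\ge3/4-\pi$, and the separation gives $\mathbb P_{q_l}(F)\le\pi$ for every $l$. Therefore
$$\pi\ge\mathbb E_1[1_F\bar L]\ge\mathbb P_1(F)-\tfrac14\ge\tfrac12-\pi.\qquad\square$$

*Proof of Theorem 3.3 a).* We first prove the bound with $\epsilon=(n\wedge T)^{-1/2}$ in place of $\rho_W$. Take compound Poisson processes with rate $\lambda$ and $N(0,v)$ jumps, where $v\in\{1,1+\epsilon\}$. For small $\lambda$ both lie in $\Theta_{\alpha,c}$. Evaluation at $u=0$ shows that their $\ell_W$-distance is at least $\lambda\epsilon$.

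Given the jump times and $V$, the scheme reads a Gaussian random walk. Given also the earlier readings, the value at a new index is normal, with a mean free of $v$ and a variance proportional to $v$. It contributes $(\epsilon-\log(1+\epsilon))/2\le\epsilon^2/4$ to the Kullback–Leibler divergence. The expected number of new indices is at most $n\wedge T$, so the total divergence is at most $1/4$. By Pinsker's inequality the total variation distance is below $1/2$, and
$$\sup_{\Theta_{\alpha,c}}\mathbb P\big(\ell_W(\bar\nu_\sigma,\nu_\sigma)\ge\lambda\epsilon/2\big)\ge\tfrac14.\tag{4.4}$$

Now let $\mathcal K$ consist of all powers of two up to $n\vee T$. With $\bar\rho$ from (4.2), put $\varepsilon=2^{-m_0}\bar\rho/8$. Suppose that some $k=2^{m-m_0}\in\mathcal K$ satisfies
$$\varepsilon w_m\le1\qquad\text{and}\qquad\mathbb E_1|\mathcal E_k|\le\frac k{4\varepsilon^2w_m^2}.$$
Then Lemma 4.4 with $a=\varepsilon w_m$ gives $\zeta=\lambda\mu_2\varepsilon/4\gtrsim\rho_W$, as required.

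Otherwise, every $k=2^{m-m_0}\in\mathcal K$ satisfies
$$\frac k{w_m^2}\le\varepsilon^2\big(k+4\,\mathbb E_1|\mathcal E_k|\big).$$
Insert this into (4.2), use $w_m\ge1$ for $m<m_0$, and apply Lemma 4.3. The result is
$$R_1\le4^{m_0}(1+26\varepsilon^2n),\qquad R_2\le2^{m_0}(1+5\varepsilon^2T).$$
Hence $\bar\rho^2\le4^{m_0}(1/n+1/T)+\frac{31}{64}\bar\rho^2$. In this case $\rho_W\lesssim(n\wedge T)^{-1/2}$, and (4.4) applies. $\square$

*Proof of Theorem 3.3 b).* Let $q$ and $q'$ be admissible for a given layer, with values in $[1/2,3/2]$. By Lemma 4.1, $\mathbb E_1L_{q+t(q'-q)}=1$ for small $|t|$. We may differentiate under the expectation, since $|\mathcal E|$ is bounded by a Poisson variable. At $t=0$ this gives
$$\mathbb E_1\Big[L_q\sum_{i\in\mathcal E}\frac{q'-q}{q}(Y_i)\Big]=0.$$
Moreover $\log(q/q')\le(q-q')/q'\le(q-q')/q+4(q-q')^2$. By Lemma 4.1, the record has the same law under $\mathbb P_q$ as under the measure $L_q\mathbb P_1$, and likewise for $q'$. By data processing, the Kullback–Leibler divergence between the two laws of the record satisfies
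$$\mathrm{KL}(q,q')\le\mathbb E_1\Big[L_q\log\frac{L_q}{L_{q'}}\Big]\le4\,\mathbb E_1\Big[L_q\sum_{i\in\mathcal E}(q-q')^2(Y_i)\Big].\tag{4.5}$$

Let $N=T\wedge(n/\log n)$ and $h=h_0N^{-1/(2r+1)}$, with a small constant $h_0$. Use a single layer from (4.3), where $k$ is the largest power of two with $B_k\le1/h$. Then $k\gtrsim1+\log N$. Lemma 4.3 gives, for every $q$,
$$\mathbb E_q|\mathcal E|\le T\wedge(6n/k)\lesssim N.\tag{4.6}$$

Take a real Schwartz function $\psi$ with $\psi(0)\ne0$ and $\mathcal F\psi=0$ on $[-2,2]$. Choose $J\asymp1/h$ equidistant points $y_j$ such that the intervals $D_j=[y_j-h,y_j+h]$ are disjoint and contained in $D$. Put $\psi_j=\psi((\cdot-y_j)/h)$. We take the spacing to be so large a multiple of $h$ that
$$\sum_{i\ne j}\int_{D_j}|\psi_i|\le\frac12\int_{D_j}|\psi_j|.$$
For $\omega\in\{-1,1\}^J$ and a small constant $a_0$, set
$$q_\omega=1+a_0h^r\sum_j\omega_j\psi_j.$$
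These functions take values in $[1/2,3/2]$ and have bounded $C^r$-norms. They are $B$-admissible for every $B\le1/h$, since $2/h-1\ge1/h$.

The Lévy density of a layer is $\lambda\Lambda B\kappa(Bx)$, with $\Lambda\le B^2$. Its $C^r(D')$-norm is $O(\lambda)$ uniformly in $B$, because $\kappa$ is a Schwartz function and $D'$ stays away from zero. For small $\lambda$, all hypotheses thus lie in $\Theta^r\cap\Theta_{\alpha,c}$. As $\kappa$ is bounded below on $D$, their Lévy densities satisfy
$$\|g_\omega-g_{\omega'}\|_{L^1(D)}\gtrsim a_0h^{r+1}\,\#\{j:\omega_j\ne\omega_j'\}.\tag{4.7}$$

Let $\omega^j$ be $\omega$ with the $j$-th sign reversed. The function $\sum_j\psi_j^2$ is uniformly bounded, so (4.5), Lemma 4.1 and (4.6) give
$$\sum_j\mathrm{KL}(q_\omega,q_{\omega^j})\lesssim a_0^2h^{2r}\,\mathbb E_{q_\omega}|\mathcal E|\lesssim a_0^2/h.\tag{4.8}$$
Choose $a_0$ so small that this sum is at most $J/2$.

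We conclude by Assouad's argument. Let $\hat\omega$ minimize $\|\bar g-g_\omega\|_{L^1(D)}$. Pairing $\omega$ with $\omega^j$, and using the inequalities of Pinsker and Jensen, we obtain
$$2^{-J}\sum_\omega\sum_j\mathbb P_{q_\omega}(\hat\omega_j\ne\omega_j)\ge\frac J2\Big(1-\Big(\frac{2^{-J}}{2J}\sum_{\omega,j}\mathrm{KL}(q_\omega,q_{\omega^j})\Big)^{1/2}\Big)\ge\frac J4.$$
Since $\|\bar g-g_\omega\|_{L^1(D)}\ge\frac12\|g_{\hat\omega}-g_\omega\|_{L^1(D)}$, (4.7) shows that the maximal risk is at least of order $Jh^{r+1}\asymp N^{-r/(2r+1)}$. $\square$

### 4.5 Proof of Proposition 3.4

Use a single layer $(\Lambda,B)$ with $\Lambda=B^\alpha$. A forward scheme never splits a gap. Given the past, a new gap of length $t$ contains on average $\lambda te^{-\lambda\Lambda t}\le1/\Lambda$ exposed jumps. Hence $\mathbb E_q|\mathcal E|\le n/\Lambda$ for every $q$.

For a), take $\Lambda=2n$ and $q(x)=1+\cos(3Bx)$. By Lemma 4.1, the laws of $(\mathcal T,\mathcal R)$ under $\mathbb P_1$ and $\mathbb P_q$ agree on $\{\mathcal E=\emptyset\}$. This event has probability at least $1/2$, so the total variation distance is at most $1/2$. As in Lemma 4.4, the two canonical measures have distance at least $\lambda\mu_2/(2W(3B))$, which gives the claim.

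For b), take $h=h_0n^{-1/(2r+1+\alpha)}$ and $B=1/h$. Then $\mathbb E_q|\mathcal E|\le nh^\alpha\le h^{-2r-1}$. So (4.8) holds again, and the preceding proof gives a lower bound of order $h^r$. $\square$
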